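\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\newenvironment{prf}{\paragraph{Proof:}}{\hfill$\square$\medskip}

\newcommand{\ra}{\rightarrow}
\newcommand{\rra}{\rightrightarrows}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\sm}{\setminus}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\cubes}{\mathcal{Q}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\vol}{vol}

\title{A short constructive proof of the measurable selector theorem\\ for representable set-valued maps}
\author{Claude}
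\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Osinenko and Streif: in Bishop's constructive analysis, a representable set-valued map $F$ from the real line to $[0,1]$ has a measurable selector.
The selector is the least element of $F(x)$, which is the distance from $0$ to $F(x)$.
It is defined at every point, and one elementary lemma together with linear interpolation shows that it is measurable.
No induction, countable reduction or convergence theorem is needed.
For representable maps from a Euclidean space or cube to a cube or ball, the same lemma and a short iteration give a measurable selector defined almost everywhere, without the additional hypotheses previously imposed in that case.
\end{abstract}

\noindent\textbf{Keywords:} constructive analysis, measurable selector, set-valued map

\section{Introduction} \label{sec:intro}

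Many problems of control specify a set of acceptable actions at each state: the velocities allowed by a differential inclusion \cite{AC}, the controls that keep a trajectory viable \cite{ABS}, or the optimizers of a cost.
To implement a controller, one action has to be picked from each set.
Formally, a \emph{set-valued function} (SVF) $F: \X \rra \Y$ assigns an inhabited set $F(x) \subseteq \Y$ to each $x \in \X$, and a \emph{selector} is a function $f$ with $f(x) \in F(x)$.
The classical existence result, quoted here only as background, is the following.

\begin{thm}[Kuratowski and Ryll-Nardzewski \cite{KRN}]
A weakly measurable SVF with closed values, from a measurable space to a complete separable metric space, has a measurable selector.
\label{thm:classical}
\end{thm}

The usual proof makes a family of overlapping sets disjoint.
This requires deciding whether a point belongs to a set, which cannot in general be done at finite precision.
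Osinenko and Streif \cite[Theorem~2]{OS} obtained a counterpart of Theorem \ref{thm:classical} in the constructive analysis of Bishop \cite{BB}, for SVFs that they call \emph{representable}.
They keep the classical scheme.
They develop a constructive way of making sets disjoint, the countable reduction, and study its size and density.
They then show that representability survives reduction and intersection, and that step functions on the resulting sets are measurable.
An induction produces approximate selectors, and a completeness theorem for convergence in measure \cite{Ye} supplies the limit.

The later overview \cite{O1} uses the same iteration.
The recent work \cite{O2} is based on a different notion of representable set and proves selector theorems under structural conditions on the values.
For convex values it uses a canonical point, namely the Steiner point.
We know of no proof under the hypothesis of \cite{OS} other than the iteration just described.

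The present proof exchanges the order of the two tasks: it writes down an exact selector first and approximates it afterwards.
Representability includes the existence of the distance from any point to $F(x)$, and for $F(x) \subseteq [0,1]$ the distance from $0$ is $\min F(x)$.
Representability also implies that $F$ varies little near every point outside a small set.
Off that set, $\min F$ is therefore close to its piecewise linear interpolant, which is what constructive measurability asks for.

The ingredients have classical antecedents.
Selection of the least element appears in the work of Michael \cite{Mi} and Filippov \cite{F62}, and our lemma is a property of Lusin type, in the spirit of Pli\'s \cite{Pl}.
For vector values we use the successive approximation of \cite{KRN}, arranged on nested partitions as in Filippov's treatment of non-convex inclusions \cite{F71}.
Our contribution is the observation that representability yields the Lusin-type property directly, so that none of the auxiliary results of \cite{OS} is needed.

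Section \ref{sec:prelim} fixes the terminology, and Section \ref{sec:domains} recalls representability and proves the lemma.
The theorem of Osinenko and Streif is Theorem \ref{thm:main} in Section \ref{sec:result}.
It is followed by the version in several dimensions, Theorem \ref{thm:vector}, where the selector is defined almost everywhere.
Section \ref{sec:applications} contains an illustration.

\section{Preliminaries} \label{sec:prelim}

We work in the setting of \cite{BB}, that is, with intuitionistic logic and dependent choice.
Two of its rules for real numbers are used freely: if $p<q$, then every $t$ satisfies $t>p$ or $t<q$; and if $t>p$ is impossible, then $t \le p$.
Until Theorem \ref{thm:vector}, $\Y = [0,1]$, and $\X$ is either $\R$, as in \cite{OS}, or $[0,1]$.

The open ball with center $x$ and radius $\rho$ is written $\ball(x,\rho)$.
An inhabited set $A$ is \emph{located} if $|y-A| := \inf_{z \in A}|y-z|$ exists for every $y$.
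In that case, $|y-A|<\eps$ provides a point $z \in A$ with $|y-z|<\eps$.
A \emph{$\delta$-net} is a finite sequence $\{r_i\}_i$ in $\Y$ such that every $y \in \Y$ satisfies $|y-r_i|<\delta$ for some $i$.

A \emph{basic set} is the empty set or a set $I$ with $(a,b) \subseteq I \subseteq [a,b]$, where $a \le b$ are given.
We allow $a=-\infty$ and $b=\infty$.
The finite ones among $a,b$ are the \emph{endpoints} of $I$; in particular, a singleton has its element as endpoint.
A \emph{generalized basic set} is the union of a given sequence of basic sets, and its endpoints are those of all the terms.
A \emph{generalized interval} $M$ is the union of a given sequence of bounded open intervals.
We write $\|M\| \le \eps$ if the series of their lengths converges to a sum of at most $\eps$.

\begin{dfn}[Measurable function {\cite[Definition~1]{OS}}]
A function $f$ from a subset of $\X$ to $\Y$ is measurable if, for each $\eps>0$, there are a generalized interval $J$ with $\|J\| \le \eps$ and a continuous $g: \X \ra \Y$ such that, on $\X \sm J$, $f$ is defined and $|f-g| \le \eps$.
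\label{dfn:measurable}
\end{dfn}

\section{Representable domains and maps} \label{sec:domains}

We state the hypothesis of the theorem in the form in which it is used.
This form is implied by Definitions 6 and 7 of \cite{OS}, as Remark \ref{rem:compare} explains.

\begin{dfn}[Representable domain]
A sequence $\{C_i\}_i$ of generalized basic sets is a representable domain if, for each $\eps>0$, there are a generalized interval $M$ with $\|M\| \le \eps$ and a number $\rho>0$ such that, for every $x \in \X \sm M$,
\begin{enumerate}
\item[(i)] the ball $\ball(x,\rho)$ contains no endpoint of any $C_i$,
\item[(ii)] $x$ belongs to some $C_i$.
\end{enumerate}
\label{dfn:domain}
\end{dfn}

\begin{dfn}[Representable SVF]
An SVF $F: \X \rra \Y$ is representable if its values are closed and located and if, for arbitrarily small $\delta>0$, there is a $\delta$-net $\{r_i\}_i$ for which the sets
\begin{equation}
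C_i = \{ x \in \X : |r_i - F(x)| \le \delta \}
\label{eqn:C}
\end{equation}
form a representable domain.
\label{dfn:svf}
\end{dfn}

\begin{rem}
\normalfont
These definitions relax those of \cite{OS} in three ways.

First, \cite{OS} requires a uniform neighborhood of the endpoints to lie in $M$ and also to avoid the endpoints of $M$.
Condition (i) follows from the first half of this requirement.

Second, we admit more basic sets, in particular unbounded ones.
These are needed on $\R$: bounded basic sets satisfying (ii) would have an unbounded set of endpoints, and (i) would then force $M$ to have infinite length.

Third, \cite{OS} imposes the condition on \eqref{eqn:C} for every rational $\delta>0$ and every finite sequence $\{r_i\}_i$.
(The family $\{C_i\}_i$ is written there as a union.
If that is read as a condition on the union alone, apply it to each $r_i$ separately, unite the sets $M$ and take the least $\rho$.)
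For the one-term sequence $r_1=0$, this would force $0 \in F(x)$ almost everywhere.
We take no advantage of this and, like the proof in \cite{OS}, use only nets.
\label{rem:compare}
\end{rem}

The following lemma is the only preparation needed.

\begin{lem}
Let $F$ be representable and $\eps>0$.
There are a generalized interval $M$ with $\|M\| \le \eps$ and a number $\rho>0$ such that, for all $x \in \X \sm M$ and $u,v \in \X \cap \ball(x,\rho)$,
\[
|y - F(v)| < \eps \quad \text{for every } y \in F(u).
\]
\label{lem:osc}
\end{lem}
\begin{prf}
Take a net as in Definition \ref{dfn:svf} with $\delta \le \eps/2$, and take $M, \rho$ from Definition \ref{dfn:domain} for the sets \eqref{eqn:C}.
Given $x,u,v,y$, pick $i$ with $|y-r_i|<\delta$.
Then $u \in C_i$, so $u$ lies in one of the basic sets of $C_i$, say with ends $a \le u \le b$.
Since $a \le u < x+\rho$, condition (i) rules out $a > x-\rho$.
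Hence $a \le x-\rho$, and likewise $b \ge x+\rho$.
Thus $v \in (a,b) \subseteq C_i$, and
$|y-F(v)| \le |y-r_i| + |r_i-F(v)| < 2\delta \le \eps$.
\end{prf}

\section{The selector theorem} \label{sec:result}

The next result is \cite[Theorem~2]{OS}, with the selector made explicit.

\begin{thm}
Every representable SVF $F: \X \rra [0,1]$ has a measurable selector defined on all of $\X$, namely
\[
f(x) := |0 - F(x)| = \min F(x).
\]
\label{thm:main}
\end{thm}
\begin{prf}
The number $f(x)$ exists because $F(x)$ is located.
It equals $\inf F(x)$ because $F(x) \subseteq [0,1]$, and it belongs to $F(x)$ because $F(x)$ is closed.

Fix $\eps>0$ and take $M,\rho$ from Lemma \ref{lem:osc}.
Let $x \in \X \sm M$ and $u,v \in \X \cap \ball(x,\rho)$.
For each $y \in F(u)$, the set $F(v)$ has an element below $y+\eps$.
Hence $f(v) \le f(u)+\eps$ and, by symmetry,
\begin{equation}
|f(u)-f(v)| \le \eps.
\label{eqn:osc}
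\end{equation}
Choose $m \in \N$ with $h := 1/m \le \rho/2$, and interpolate $f$ linearly between the nodes $kh \in \X$, $k \in \Z$:
\begin{equation}
g(x) := \sum_k \lambda_k(x) f(kh), \qquad \lambda_k(x) := \max\{0,\, 1-|x/h-k|\}.
\label{eqn:interp}
\end{equation}
The sum is locally finite and the weights add up to $1$, so $g$ is a continuous function from $\X$ to $[0,1]$.
Let $x \in \X \sm M$.
For each $k$, either $|x-kh|>h$, and then $\lambda_k(x)=0$, or $|x-kh|<\rho$, and then $|f(kh)-f(x)| \le \eps$ by \eqref{eqn:osc}.
Therefore $|g(x)-f(x)| \le \eps$, and $f$ is measurable.
\end{prf}

\begin{rem}
\normalfont
The extraction algorithm has a single step: evaluate the distance from $0$ to $F(x)$ to the desired precision.
Condition (i) serves only to certify measurability.
\end{rem}

We turn to the extension to several dimensions outlined in \cite[Section~4]{OS}.
Let $\X$ be $\R^\alpha$ or $[0,1]^\alpha$, and let $\Y$ be $[0,1]^\beta$ or the unit ball of $\R^\beta$.
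The values of $F$ are closed and located in the Euclidean space $\R^\beta$.
On $\R^\alpha$ we use the maximum norm, which changes $\rho$ by a constant factor only.
In the definitions, intervals become boxes and length becomes volume.
Thus an inhabited basic set lies between $\prod_j (a_j,b_j)$ and $\prod_j [a_j,b_j]$, and the points of its faces play the role of endpoints.

Lemma \ref{lem:osc} remains true, with the same proof applied to each coordinate.
Indeed, if $u$ lies in such a basic set and $a_j$ is finite, replacing $u_j$ by $a_j$ gives a point of a face.
By (i), that point is not in $\ball(x,\rho)$, whence $a_j \le x_j-\rho$.
Likewise $b_j \ge x_j+\rho$, so $v$ lies in the same basic set.

For $\beta>1$ there is no least element to select.
Instead, we sample $F$ on finer and finer grids, keeping each sample near the preceding one.

\begin{thm}
Let $F: \X \rra \Y$ be representable, with $\X \subseteq \R^\alpha$ and $\Y \subset \R^\beta$ as above.
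Then $F$ has a measurable selector $f$ defined almost everywhere.
More precisely, there are generalized boxes $J_N$ with $\|J_N\| \le 2^{2-N}$ and continuous functions $g_N: \X \ra \Y$, $N \ge 1$, such that, for $x \in \X \sm J_N$, the value $f(x)$ is defined, $f(x) \in F(x)$, and $|f(x)-g_N(x)| \le 2^{2-N}$.
\label{thm:vector}
\end{thm}
\begin{prf}
For $n \ge 1$, take $M_n,\rho_n$ from Lemma \ref{lem:osc} with $\eps=2^{-n}$.
Choose powers $h_1>h_2>\dots$ of $1/2$ with $h_n \le \min\{1,\rho_n\}$.
Let $\cubes_n$ consist of the open cubes of the grid $h_n\Z^\alpha$ that lie in $\X$, and write $c_Q$ for the center of $Q$.
Each $Q \in \cubes_{n+1}$ lies in a unique $Q' \in \cubes_n$.
Choose points $y_Q \in F(c_Q)$, arbitrarily for $Q \in \cubes_1$ and then, by locatedness, so that
\begin{equation}
|y_{Q'} - y_Q| < |y_{Q'} - F(c_Q)| + 2^{-n}, \qquad Q \in \cubes_{n+1}.
\label{eqn:chain}
\end{equation}

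For $Q \in \cubes_n$, the function $s_Q(x) := h_n/2 - |x-c_Q|$ is positive exactly on $Q$.
If $0<t_Q<h_n/2$, the shell $\{|s_Q|<t_Q\}$ is covered by $2\alpha$ open boxes, one around each face, each of volume $2t_Q(h_n+2t_Q)^{\alpha-1}$.
Enumerate $\cubes_n$ and take $t_Q$ so small that the boxes of the $k$-th cube have total volume at most $2^{-n-k}$.
Together, these boxes form a generalized box $W_n$ with $\|W_n\| \le 2^{-n}$.
Put
\[
g_n(x) := \sum_{Q \in \cubes_n} \min\bigl\{1, \max\{0, s_Q(x)/t_Q\}\bigr\}\, y_Q .
\]
The sum is locally finite, and its weights add up to at most $1$ because the cubes are disjoint.
So $g_n$ is continuous and takes values in $\Y$.

If $x \in \X \sm W_n$, each $Q \in \cubes_n$ satisfies $s_Q(x) \ge t_Q$ or $s_Q(x) \le -t_Q$.
Take finitely many cubes whose union has $x$ in its closure.
The second alternative cannot hold for all of them, so inspecting them in turn finds one that satisfies the first.
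This cube $Q$ contains $x$, and $g_n(x)=y_Q$.

Set $J_N := \bigcup_{n \ge N} (M_n \cup W_n)$, so that $\|J_N\| \le 2^{2-N}$.
Let $x \in \X \sm J_N$ and $n \ge N$, and let $Q \in \cubes_{n+1}$ be the cube containing $x$.
Then $g_{n+1}(x)=y_Q$ and $g_n(x)=y_{Q'}$, and both $c_Q$ and $c_{Q'}$ lie in $\ball(x,\rho_n)$.
Apply Lemma \ref{lem:osc} with $u=c_{Q'}$ and $y=y_{Q'}$, once for $v=x$ and once for $v=c_Q$.
With \eqref{eqn:chain}, this gives
\[
|g_n(x)-F(x)| < 2^{-n}, \qquad |g_{n+1}(x)-g_n(x)| < 2^{1-n}.
\]
Hence $f(x) := \lim_n g_n(x)$ exists, lies in the closed set $F(x)$, and is within $2^{2-N}$ of $g_N(x)$.
\end{prf}

\begin{rem}
\normalfont
In several dimensions, \cite{OS} additionally assumes that the sets $M$ are located and that the domains satisfy a ``weak finite adjacency'' condition.
Neither assumption is used here.
The limit in \cite{OS} is reached by almost uniform convergence, so that argument also determines the selector only almost everywhere.
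Classically, $f$ can be extended to the remaining null set by any choice of points of $F(x)$, which does not affect Definition \ref{dfn:measurable}.
\end{rem}

\section{Applications} \label{sec:applications}

Suppose that the state is scalar, the control ranges over $[0,1]$, and the map of viable controls, or of optimal controls, is representable.
By Theorem \ref{thm:main}, the least such control is then a measurable feedback.

Maps arising in control are often defined by cases.
Constructively, such a map is given only on the union of its cases, which need not be all of $\X$.
The appendix shows that both proofs cover this situation.

\begin{exm}
\normalfont
Consider the relay of sliding mode control: $F(x)=\{1\}$ for $x<0$, $F(0)=[0,1]$, and $F(x)=\{0\}$ for $x>0$.
For rational $r_i$ and $\delta$, each $C_i$ consists of $\{0\}$ and of none, one or both of the open half-lines.
The only endpoint is $0$, so $M=(-\eps/2,\eps/2)$ and $\rho=\eps/4$ witness representability.
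The selector equals $1$ for $x<0$ and $0$ in the other two cases.
The function $g$ of \eqref{eqn:interp} replaces its jump by a ramp on $[-h,0]$.
\end{exm}

\section{Conclusion}

For a representable SVF with values in $[0,1]$, the distance from $0$ is a selector, and Lemma \ref{lem:osc} with linear interpolation proves it measurable.
For values in a cube or ball, the same lemma yields a measurable selector defined almost everywhere, with an explicit rate of approximation.
Neither proof intersects the sets $C_i$ or makes them disjoint, which is why the theory of countable reductions can be left out.

\section*{Appendix}

This appendix is not needed for Theorems \ref{thm:main} and \ref{thm:vector}.
It extends them to maps given only on a set $\dom(F) \subseteq \X$, for which Definition \ref{dfn:svf} is read with $x \in \dom(F)$ in \eqref{eqn:C}.

\begin{prp}
For such a representable map, Theorem \ref{thm:main} holds with the selector defined on $\dom(F)$, and Theorem \ref{thm:vector} holds as stated.
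\end{prp}
\begin{prf}
We first show that $\dom(F)$ is dense in $\X$, by a bisection argument familiar from constructive measure theory (cf.\ \cite[Chapter~6]{BB}).
Let $K_0 \subseteq \X$ be a closed cube of positive volume, and take $M=\bigcup_k I_k$ as in Definition \ref{dfn:domain} with $\|M\| \le \vol(K_0)/2$.
For a closed cube $K \subseteq K_0$, put
\[
e(K) := \vol(K) - \sum_k \vol(K \cap I_k),
\]
where the series converges by comparison.
Then $e(K_0)>0$, and $e$ is additive when a cube is bisected into $2^\alpha$ subcubes.
Repeated bisection therefore gives nested cubes $K_m$ with $e(K_m)>0$, shrinking to a point $x \in K_0$.
If $x$ belonged to some $I_k$, this open box would contain some $K_m$, giving $e(K_m) \le 0$.
So $x \notin M$, and $x \in \dom(F)$ by (ii).

The proof of Lemma \ref{lem:osc} is unchanged for $u,v \in \dom(F)$, and (ii) puts every $x \in \X \sm M$ in $\dom(F)$.
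It remains to move the sample points into $\dom(F)$.

In \eqref{eqn:interp}, replace $f(kh)$ by $f(u_k)$, where $u_k \in \dom(F)$ and $|u_k-kh|<h/2$.
For each $k$, either $|x-kh|>h$, so that $\lambda_k(x)=0$, or $|x-kh|<3h/2$, so that $|x-u_k|<\rho$ and \eqref{eqn:osc} applies.

In the proof of Theorem \ref{thm:vector}, replace $F(c_Q)$ by $F(u_Q)$, where $u_Q \in Q \cap \dom(F)$.
If $x \in Q \in \cubes_{n+1}$, then $x$, $u_Q$ and $u_{Q'}$ all lie in the open cube $Q'$ of side $h_n \le \rho_n$.
So $u_Q, u_{Q'} \in \ball(x,\rho_n)$, and Lemma \ref{lem:osc} applies to these points in place of the centers.
\end{prf}

\end{document}
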